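# RANDOM EFFECT BANDITS: THE EXACT PRICE OF ARM-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random effect bandit shares information across arms by treating their mean rewards as a sample from a common normal distribution. It has recently been argued from simulations that nothing is lost by also allowing each arm its own unknown noise variance. We determine exactly when this is true for $K\to\infty$ arms and a polynomial horizon $n$. The variances come from a nonparametric distribution, and the benchmark is the Bayes-optimal policy that knows this distribution and the random effect parameters. A policy that knows none of them can match the benchmark, with regret ratio tending to one, if and only if $n=o(K^2\log^{3/2}K)$. Beyond this threshold the best possible ratio climbs through the integers, one step for each further factor $\sqrt{\log K}$ in the horizon. For $n=K^\alpha$ with $\alpha>2$, it is asymptotic to $2(\alpha-2)\log K/\log\log K$. The upper bounds are attained by a screening algorithm built on an unbiased estimator of the marginal likelihood. We also determine the Bayes-optimal regret itself, including its leading constant.

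## 1 INTRODUCTION

When many treatments, products or test items are compared, their average effects are often alike while their noise levels differ. An experimenter would like to learn the typical noise level from some of the candidates and use it to dismiss the others quickly. The danger is that the best candidate is unusually noisy and happens to look ordinary on its first few trials.

The stochastic multi-armed bandit (SMAB) makes this trade-off precise (Lai & Robbins, 1985; Auer et al., 2002). Zhu & Kveton (2022) introduced the random effect SMAB to obtain the benefit of a prior without having to specify one. Anonymous (n.d.) fitted arm-dependent variances by h-likelihood and recommended doing so in all cases, because their simulations showed no loss when the variances were equal. The regret proofs in both papers take the variance components as known, and neither paper gives a lower bound. This leaves open whether an agent that must learn the whole model, in a single run, can do as well as the best agent that is given the model.

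In this study we answer that question in the many-armed limit. Let $\rho_{K,n}$ be the smallest ratio between the two regrets that one policy can guarantee. Our main result, Theorem 4, is

$$
\rho_{K,n}\sim
\begin{cases}
1, & n\ll K^2(\log K)^{3/2},\\
J, & K^2(\log K)^{(J+1)/2}\ll n\ll K^2(\log K)^{(J+2)/2},\quad J=2,3,\dots,\\
2\log(n/K^2)/\log\log K, & \text{when this quantity tends to infinity.}
\end{cases}
$$

The integer $J$ is the number of pulls that an arm must receive before it can be dismissed. The first line holds uniformly over a nonparametric class of variance distributions, even though the oracle regret is sensitive to components of mass $1/K$.

## 2 Formulation of Bandit Model

There are $K$ arms and $n$ rounds, both known to the agent. Fix $\varepsilon\in(0,1/2)$. All limits are taken as $K\to\infty$ with $K^{1+\varepsilon}\le n\le K^{1/\varepsilon}$, and $x\ll y$ means $x/y\to0$.

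### 2.1 Fixed effect SMAB

The $j$th pull of arm $k$ yields

$$r_{k,j}=\mu_k+e_{k,j},\qquad e_{k,j}\sim\mathcal N(0,\sigma_k^2),\tag{1}$$

with independent noise terms. A policy $\pi$ chooses the arm $A_t$ in round $t$ from past observations and an independent random seed. We write $\mu_*=\max_k\mu_k$.

### 2.2 Random effect SMAB with arm-dependent noise

We let

$$\mu_k\sim\mathcal N(\mu_0,\sigma_0^2),\qquad \sigma_k^2=\sigma_0^2v_k,\qquad v_k\sim H,\tag{2}$$

all independently. The unknown parameter is $\theta=(\mu_0,\sigma_0,H)$. Describing many nuisance parameters by an unspecified distribution goes back to Robbins (1956) and Kiefer & Wolfowitz (1956). Random dispersions also underlie the models of Lee & Nelder (2006). Arm-independent noise is the case where $H$ is a point mass.

Put $V=n/K^{1+\varepsilon}$. The parameter space $\Theta$ contains every $\mu_0\in\mathbb R$, every $\sigma_0>0$ and every distribution $H$ on $(0,\infty)$ such that

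$$E[v\,1\{v>V\}]\le 1/\log K,\qquad E[\log^+(1/v)]\le K^{1/4}.\tag{3}$$

The first condition says that the horizon is long enough to examine almost all arms. The second excludes essentially noiseless arms. No smoothness or shape is assumed, and $H$ may change with $K$.

### 2.3 Oracle regret and price

Define

$$R_n(\pi,\theta)=E_\theta\sum_{t=1}^n(\mu_*-\mu_{A_t}),\qquad R_n^*(\theta)=\inf_\pi R_n(\pi,\theta),$$

where the expectation includes the draws in (2). Thus $R_n^*(\theta)$ is the regret of the Bayes-optimal oracle that knows $\theta$. The price of not knowing the model is

$$\rho_{K,n}=\inf_\pi\sup_{\theta\in\Theta}\frac{R_n(\pi,\theta)}{R_n^*(\theta)}.\tag{4}$$

We use the abbreviations

$$\ell=\log K,\quad b=\sqrt{2\ell},\quad \Lambda=\frac{n}{K^2b^2},\quad L=\lceil\ell^2\rceil,\quad w=b^{1/2},\quad \eta=b^{-1/4},\quad \xi=\ell^{-3}.$$

The standard normal density and distribution function are $\varphi$ and $\Phi$. In units of $\sigma_0$, the best arm exceeds a typical arm by about $b$ and the runner-up by about $1/b$.

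## 3 Learning the random effect SMAB

### 3.1 One-arm likelihood and loss

Consider one standardized arm, with $\mu\sim\mathcal N(0,1)$, $v\sim H$ and rewards $X_1,X_2,\dots$. Its first $j$ noise terms have marginal density

$$g_j(z)=\int(2\pi v)^{-j/2}e^{-|z|^2/(2v)}\,dH(v),\qquad z\in\mathbb R^j.$$

A *rule* is a stopping time $N\in\{1,\dots,L\}$ of the rewards. If $N<L$, the arm is dropped after $N$ pulls. If $N=L$, it is referred to a longer test. When a competing arm has mean $u$, the loss of the rule is

$$f(N;u,g)=1+\sum_{j=1}^{L-1}\iint\Big[1\{N>j\}+\frac nb(\mu-u)_+1\{N=j\}\Big]g_j(x-\mu\mathbf 1)\varphi(\mu)\,dx\,d\mu,\tag{5}$$

where the indicators are functions of $x\in\mathbb R^j$. For the true densities we write

$$f(N;u,H)=EN+\frac nb E[(\mu-u)_+1\{N<L\}],\qquad F(u,H)=\inf_N f(N;u,H).$$

The function $F$ is nonincreasing in $u$ and takes values in $[1,L]$.

We estimate $g_j$ directly. Let $S_1,\dots,S_m$ be the residual sums of squares of $m$ arms, each pulled $j+3$ times. Let $\mathrm{vol}_j(r)$ be the volume of a ball of radius $r$ in $\mathbb R^j$, and set

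$$\widehat g_j(z)=\frac1m\sum_{i=1}^m\frac{1\{|z|^2\le S_i\}}{\mathrm{vol}_j(\sqrt{S_i})}.\tag{6}$$

This is a probability density, and it is unbiased for $g_j(z)$ under every $H$. Unbiasedness follows from the classical representation of a normal law as a scale mixture of uniform laws (Khintchine, 1938; Walker & Gutiérrez-Peña, 1999), which we verify in Appendix A.

The weight $n/b$ in (5) magnifies estimation errors, so we restrict where a rule may drop an arm. Given an integer $J\ge1$ and a tuning parameter $a$, let

$$G_j=\emptyset\quad(j<J),\qquad G_j=\{x\in\mathbb R^j:\ |x|^2\le aj^2/J,\ \bar x\le b/2\}\quad(j\ge J).\tag{7}$$

A rule is *guarded* if $N=j<L$ implies $(X_1,\dots,X_j)\in G_j$. For any densities, backward induction gives a measurable minimizer of (5), either over all rules or over guarded rules.

### 3.2 ReSCREEN Algorithm

The random effect screening (ReSCREEN) algorithm is given in Table 1. After Step 1, each reward $r$ is replaced by $(r-\widehat\mu_0)/\widehat\sigma_0$. All samples are fresh, except for the one reuse stated in Step 4. The algorithm halts at round $n$ in whichever step it has reached.

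| Step | Action |
|---|---|
| 1. Calibrate | Take $\lceil\sqrt K\rceil$ arms. For $s=1,2,4,\dots$, draw two batches of size $s$ from each. Let $U_k$ and $D_k$ be half the sum and half the difference of the batch means. Let $\widehat\mu_0$ and $\widehat\mu_0+\widehat\sigma_0$ be the empirical $1/2$- and $\Phi(1)$-quantiles of the $U_k$. Stop when at most a fraction $\xi$ of the $\lvert D_k\rvert$ exceed $\xi\widehat\sigma_0$. Retain these arms. |
| 2. Estimate | Put $m_j=\lceil K/(aj^3)\rceil$. Take two disjoint *pilot* sets of $m_1$ new arms. In each, compute (6) from $m_j$ arms for every $j<L$. Call the arms unused in Steps 1 and 2 *regular*. |
| 3. Find the level | Pull each regular arm once. If the reward is outside $[-w,w]$, compute a sample variance $s^2$ from $\lceil b^{1/4}\rceil+1$ pulls, and retain the arm if the mean of $\lceil s^2/b\rceil$ further pulls exceeds $b/2$. For each arm so retained, compute a sample variance $\tilde s^2$ from $L$ pulls and a *refined mean* from $\lceil\ell^8\tilde s^2\rceil$ pulls. Let $\widehat u$ be the maximum of $b-1$ and all refined means minus $\xi$. |
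| 4. Screen | For each arm not yet retained, take $\widehat g$ from the first pilot set not containing it. Apply a guarded rule $\widehat N$ minimizing $f(\cdot\,;\widehat u,\widehat g)$. A regular arm reuses its first reward as $X_1$. If $\widehat N<L$, drop the arm. Otherwise let $s^2$ be the sample variance of its $L$ rewards, and continue to $T=\max\{L,\lceil(1+\eta)\tau(s^2)\rceil\}$ rewards. Retain the arm if their mean exceeds $2w$, and drop it if not. |
| 5. Exploit | For each retained arm, compute a sample variance $s_k^2$ from $L$ pulls. Then pull each once, and from then on pull the retained arm maximizing $\bar r_k+\ell s_k/\sqrt{t_k}$. Here $\bar r_k$ is the mean of its $t_k$ rewards since $s_k^2$ was computed. |

Table 1: ReSCREEN algorithm

The longer test in Step 4 is the two-stage procedure of Stein (1945), with sample size function

$$\tau(v)=v\max\Big\{\varepsilon,\ \frac1\ell\log\frac{n}{K\max(v,1)}\Big\}\in[\varepsilon v,\ v/\varepsilon].\tag{8}$$

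We first identify the benchmark. Let $M$ be the maximum of $K-1$ independent standard normal variables, and put

$$B(H)=E(\tau(v)-L)_+,\qquad \Gamma(H)=EF(M,H)+B(H).\tag{9}$$

**Theorem 1.** *Uniformly over $\theta\in\Theta$,*

$$R_n^*(\theta)=(1+o(1))\,\sigma_0Kb\,\Gamma(H).$$

**Corollary 1.** *Let $n=\lceil K^\alpha\rceil$ with $\alpha>1$ fixed. Let $H$ be fixed, with $E[v(\log^+v)^2+\log^+(1/v)]<\infty$.*

*(i) If the support of $H$ has a finite maximum $v_*$ and $(\alpha-1)v_*$ is not an integer, then $R_n^*(\theta)\sim\lceil(\alpha-1)v_*\rceil\,\sigma_0Kb$.*

*(ii) If $H([t,2t])\ge e^{-o(t)}$ as $t\to\infty$, as for lognormal and inverse gamma laws, then $R_n^*(\theta)\sim2(\alpha-1)\,\sigma_0Kb\,\ell/\log\ell$.*

**Theorem 2.** *Let $J=J_K$ be integers with $1\le J\le\ell$ and $\Lambda^{1/J}\ll b$. Run ReSCREEN with $a=\min\{\log\ell,(b/\Lambda^{1/J})^{1/3}\}$. Uniformly over $\theta\in\Theta$,*

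$$R_n(\mathrm{ReSCREEN},\theta)\le R_n^*(\theta)+(J-1)\sigma_0Kb+o(JR_n^*(\theta))\le(1+o(1))\,J\,R_n^*(\theta).$$

When $n\ll K^2b^3$ we may take $J=1$. The algorithm is then asymptotically Bayes optimal with $\mu_0$, $\sigma_0$ and $H$ all unknown.

### 3.3 Related Works

- ReUCB (Zhu & Kveton, 2022): The Bayes regret is bounded by order $\sqrt{Kn}$, up to logarithms, with known variance components. Unequal variances enter through their maximum.
- ReUCBHL (Anonymous, n.d.): All components are fitted by h-likelihood. The regret bound, with leading order $(n\log n\sum_k\sigma_k^2)^{1/2}$, is derived with these components given.
- VarTS (Saha & Kveton, 2023): The variances are unknown and random, but their normal-gamma prior is known. The Bayes regret bound has order $\sqrt{Kn}$ up to logarithms.
- UCB-Large (Chan & Hu, 2019): This is the closest result. For the fixed effect model with polynomially many arms, unknown variances and gaps $\Delta_k$, they identify $\sum_k2\Delta_k\log(n/K)/\log(1+\Delta_k^2/\sigma_k^2)$ as the optimal regret among uniformly good policies.
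- Bayes regret with many arms: Berry et al. (1997), Chan & Hu (2018) and Bayati et al. (2020) study priors with bounded means. The first two balance the cost of examining an arm against the quality of the arm kept, as (5) does.
- Empirical Bayes: Ignatiadis & Sen (2023) learn a nonparametric variance distribution for multiple testing. Adusumilli et al. (2026) learn priors from adaptive experiments for estimation. Neither concerns cumulative reward.

At typical draws from (2) with a fixed bounded $H$, the expression of Chan & Hu (2019) is about $2(\alpha-1)\sigma_0Kb\,\ell/\log\ell$. ReSCREEN improves on it by a factor of order $\ell/\log\ell$ when $\alpha\le2$, and by the factor $(\alpha-1)/(\alpha-2)$ when $\alpha>2$. Section 4.3 explains why this is compatible with their lower bound.

## 4 PRICE OF ARM-DEPENDENT NOISE

### 4.1 Random effect SMAB with a rare noisy arm

Let $v_0=\varepsilon/2$. For fixed $\kappa\ge0$, let $H_\kappa$ put mass $\kappa/K$ at $b^2$ and the remaining mass at $v_0$. Write $\theta_\kappa=(0,1,H_\kappa)$. Under $\theta_0$ the noise is arm-independent. Under $\theta_1$, one arm on average has variance $2\log K$.

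**Theorem 3.** *Let $\Lambda\ge1$ and $2\le J\le\ell$, and fix $\gamma\in(0,1)$. Then*

$$R_n^*(\theta_0)\sim Kb,\qquad R_n^*(\theta_1)\le(2+o(1))\Big(1+\frac{\log\Lambda}{\log b}\Big)Kb.$$

*There is $c_0=c_0(\varepsilon)>0$ such that, for large $K$, every policy with $R_n(\pi,\theta_0)\le(1-\gamma)JR_n^*(\theta_0)$ satisfies*

$$R_n(\pi,\theta_1)\ge\frac{\gamma^2}{12}\,\frac{n}{Kb}\Big(\frac{c_0}{b}\Big)^{J-1}.$$

The factors in this bound have a simple meaning. The best arm is noisy with probability $1/K$. It then looks ordinary with probability of order $1/b$ on each pull, and losing it costs about $n/b$. The other arms need not give any warning, because with constant probability none of them is noisy.

### 4.2 The exact price

**Theorem 4.** *The price (4) has the following limits.*

*(i) $\rho_{K,n}\to1$ if and only if $n\ll K^2(\log K)^{3/2}$.*

*(ii) If $J\ge2$ is a fixed integer and $K^2(\log K)^{(J+1)/2}\ll n\ll K^2(\log K)^{(J+2)/2}$, then $\rho_{K,n}\to J$.*

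*(iii) If $\log(n/K^2)/\log\log K\to\infty$, then $\rho_{K,n}\sim2\log(n/K^2)/\log\log K$.*

The lower bounds use only two models, which share $\mu_0$ and $\sigma_0$. To first order, the whole price is therefore due to the noise. Allowing every distribution in (3) costs no more than allowing a few noisy arms.

### 4.3 Related Works

A better arm with variance close to its squared gap is the least favorable alternative in the fixed effect theory (Burnetas & Katehakis, 1996; Honda & Takemura, 2014; Cowan et al., 2018; Chan & Hu, 2019). Our choice of the variance $b^2$ comes from there. A uniformly good policy must perform well on every such instance. In the random effect model, either noisy arms are common enough to be detected, or they are unlikely to include the best arm. This replaces $\log(n/K)$ by $\log(n/K^2)$ and creates the range in which adaptation is free.

## 5 Conclusion

Allowing arm-dependent noise is asymptotically free exactly when $n=o(K^2\log^{3/2}K)$. For longer horizons the loss is unavoidable, and it equals the number of pulls needed to rule out a rare noisy best arm.

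These results are asymptotic and the error terms decay slowly. We make no claim about the numerical performance or computational cost of ReSCREEN. The theory averages over normal random effects and over variances drawn independently of them. It does not cover horizons too short to examine all arms, variances that depend on the means, or contextual rewards.

## References

K. Adusumilli, J. Gu, and J. Tao. Empirical Bayes for compound adaptive experiments. *arXiv:2609.17158*, 2026.

Anonymous. Random effect bandits using h-likelihood procedure. Manuscript under review, n.d.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *arXiv:2002.10121*, 2020.

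D. Berry, R. Chen, A. Zame, D. Heath, and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25, 1997.

A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17, 1996.

H. P. Chan and S. Hu. Infinite arms bandit: Optimality via confidence bounds. *arXiv:1805.11793*, 2018.

H. P. Chan and S. Hu. Optimal UCB adjustments for large arm sizes. *arXiv:1909.02229*, 2019.

W. Cowan, J. Honda, and M. Katehakis. Normal bandits of unknown means and variances. *Journal of Machine Learning Research*, 18, 2018.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.

J. Honda and A. Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In *AISTATS*, 2014.

N. Ignatiadis and B. Sen. Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. Preprint, 2023.

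A. Khintchine. On unimodal distributions. *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.*, 2, 1938.

J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 27, 1956.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

Y. Lee and J. Nelder. Double hierarchical generalized linear models. *Applied Statistics*, 55, 2006.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

H. Robbins. An empirical Bayes approach to statistics. In *Third Berkeley Symposium*, 1956.

A. Saha and B. Kveton. Only pay for what is uncertain: Variance-adaptive Thompson sampling. *arXiv:2303.09033*, 2023.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 1945.

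T. Tkocz. An upper bound for spherical caps. *American Mathematical Monthly*, 119, 2012.

S. Walker and E. Gutiérrez-Peña. Robustifying Bayesian procedures. In *Bayesian Statistics 6*, 1999.

R. Zhu and B. Kveton. Random effect bandits. In *AISTATS*, 2022.

## APPENDIX A

This appendix analyzes the estimated likelihood and the learned rule.

By affine equivariance we take $\mu_0=0$ and $\sigma_0=1$, and we express all quantities in these true units. Throughout, $K$ is large, $c,C>0$ depend only on $\varepsilon$, and all estimates are uniform over $H$. A quantity is *small* if it is $O(\ell^{-p})$ for every $p$, and *negligible* if it is $O(K^{-p})$ for every $p$. Write $\bar v=Ev\le V+1$ and $X^j=(X_1,\dots,X_j)$.

**Normal tails.** Let $\bar\Phi=1-\Phi$ and define $b_K$ by $K\bar\Phi(b_K)=1$, so that $b-o(1)\le b_K\le b$. Put $Y(u)=Kb\,E(\mu-u)_+$. Then $(n/b)E(\mu-u)_+=K\Lambda Y(u)$.

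The normal hazard rate at $x>0$ lies between $x$ and $x+1/x$. Also $E(\mu-u)_+\le\bar\Phi(u)/u$, with ratio tending to one as $u\to\infty$. Hence

$$Y(u)\le2K\bar\Phi(u)\le2e^{2b(b_K-u)_+}\le2e^{4b}\qquad(u\ge b-2).\tag{10}$$

Since $\bar\Phi(M)$ is the minimum of $K-1$ uniform variables, $E[Y(M)1\{M\ge b-2\}]\le2$, and $Y(M)$ converges in law to a standard exponential variable. The probability that $|M-b|>1$ is small. Finally,

$$Z(u):=\int_u^{u+1}(\mu-u)\varphi(\mu)\,d\mu\ge e^{-Cb}/K\qquad(|u-b|\le1).\tag{11}$$

**Changing the level.** For $u\ge0$ and $0\le x\le2$,

$$F(u-x,H)\le(1+o(1))e^{Cbx}F(u,H).\tag{12}$$

To see this, apply an optimal rule for level $u$ to the rewards $X_i+x$. The shifted mean $\mu'=\mu+x$ has density at most $e^{Cbx}\varphi(\mu')$ on $\mu'\le Cb$. For $C=2/\varepsilon$, the region $\mu'>Cb$ contributes $o(1)$ to the loss. Since $F\ge1$, (12) follows.

**Lemma 1.** *There is an event $\mathcal C$, determined by the calibration arms and with negligible complement, on which $|\widehat\mu_0|+|\widehat\sigma_0-1|\le C\xi$ and Step 1 pulls each of its arms at most $32\ell^9(1+\bar v)$ times.*

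*Proof.* The empirical distribution function of $m$ i.i.d. variables has uniform error above $y$ with probability at most $2e^{-2my^2}$ (Massart, 1990). Let $\mathcal C$ be the event that these errors are at most $\xi/2$ for the $U_k$ and the $|D_k|$, at every stage $s\le n$.

The variables $U_k-\mu_k$ and $D_k$ have the same law. So whenever $P(|D_k|>y)\le2\xi$, the empirical distribution function of the $U_k$ at $x$ lies between $\Phi(x-y)-3\xi$ and $\Phi(x+y)+3\xi$. The two quantiles are then within $y+C\xi$ of $0$ and $1$. At a stopping stage this applies with $y=\xi\widehat\sigma_0$, which gives the stated accuracy.

If $s\ge4(1+\bar v)/\xi^3$, Chebyshev's inequality gives $P(|D_k|>\xi/2)\le\xi/2$. Then $\widehat\sigma_0\ge1/2$ and the stopping condition holds. Thus the last stage has $s\le8\ell^9(1+\bar v)\le n$. ∎

On $\mathcal C$, every threshold of size $O(b)$ in Table 1 moves by $o(1)$ when written in true units. In particular $\widehat u\ge b-2$. For $j\ge J$ and $t=j/J$,

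$$\{|x|^2\le ajt/2,\ \bar x\le b/3\}\subset G_j\subset\{|x|^2\le2ajt,\ \bar x\le0.6b\}.\tag{13}$$

**The estimator.** Given $v$, the variable $S_i$ in (6) has density $s^{j/2}e^{-s/(2v)}/\{(2v)^{j/2+1}(j/2)!\}$, while $\mathrm{vol}_j(\sqrt s)=(\pi s)^{j/2}/(j/2)!$. Integrating their ratio over $s\ge|z|^2$ gives $(2\pi v)^{-j/2}e^{-|z|^2/(2v)}$. Each summand in (6) is at most $h_j(z):=1/\mathrm{vol}_j(|z|)$. Therefore

$$E\widehat g_j=g_j\le h_j,\qquad \operatorname{var}(\widehat g_j)\le g_jh_j/m_j.\tag{14}$$

In polar coordinates, $h_j(z)\,dz$ is $j\,dr/r$ times the uniform probability on the sphere.

**Lemma 2.** *Suppose $J\le\ell$, $a\to\infty$, $a\le\log\ell$, and (13) holds.*

*(i) For every rule $N$ there is a guarded rule $N'$ with $f(N';u,H)\le f(N;u,H)+J-1+o(J(1+\bar v))$. The same bound holds with $EN'$ and $EN$ in place of the losses.*

*(ii) The numbers $\nu_j=\sup_{\mu\ge b-2}\int_{G_j}h_j(x-\mu\mathbf 1)\,dx$ satisfy $\sum_{j<L}j^3\nu_j\le(C\sqrt a/b)^J$.*

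*Proof.* (i) Let $N'$ be the first $j\in[N,L-1]$ with $X^j\in G_j$, or $L$ if there is none. Then $\{N'<L\}\subset\{N<L\}$ and

$$N'-N\le J-1+\#\{J\le j<L:X^j\notin G_j\}.$$

Given $v$, Jensen's inequality gives $E(|X^j|^2/j)^2\le3(1+v)^2$. Hence

$$\sum_jP\big(|X^j|^2>aj^2/(2J)\mid v\big)\le\sum_{j\ge1}\min\Big\{1,\frac{12(1+v)^2J^2}{a^2j^2}\Big\}\le\frac{CJ(1+v)}a.$$

For the sample means,

$$\sum_{j<L}P(\bar X_j>b/3\mid v)\le L\bar\Phi(b/6)+\sum_{j\ge1}e^{-jb^2/(72v)}\le o(1)+72v/b^2.$$

Average over $v$ and use (13).

(ii) For $x\in G_j$ and $\mu\ge b-2$, put $z=x-\mu\mathbf 1$. Its component in the direction $-\mathbf 1$ is at least $\sqrt j\,b/3$. Its orthogonal component has norm at most $\sqrt{2ajt}$.

Suppose $t\le b$. Comparing the volumes of two balls, and using $t^{J/2}\le e^{(j-J)/2}$, gives

$$\nu_j\le\Big(\frac{18at}{b^2}\Big)^{j/2}\le\Big(\frac{18a}{b^2}\Big)^{J/2}\Big(\frac{18ea}{b}\Big)^{(j-J)/2}\le\Big(\frac{18a}{b^2}\Big)^{J/2}2^{-(j-J)}.$$

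These terms contribute at most $CJ^3(18a/b^2)^{J/2}$ to the sum.

Suppose $t>b$. The cosine of the angle between $z$ and $-\mathbf 1$ is at least $y=b/\sqrt{b^2+18at}$, and $jy^2\ge Jb/2$. The spherical cap on which this cosine is at least $y$ has uniform probability at most $e^{-jy^2/2}$ (Ball, 1997; Tkocz, 2012). Moreover $\sqrt j\,\mu/3\le|z|\le\sqrt j(\mu+\sqrt{2aL})$, and the ratio of these radii is at most $\ell$. So $\nu_j\le j(\log\ell)e^{-Jb/4}$, and these terms contribute at most $L^5(\log\ell)e^{-Jb/4}\le b^{-J}$. ∎

**Lemma 3.** *Assume the conditions of Theorem 2. Fix calibration data in $\mathcal C$ and a level $u\ge b-2$. The rule $\widehat N$ learned at this level satisfies, in expectation over the pilot data,*

$$Ef(\widehat N;u,H)\le(1+o(1))\{F(u,H)+J-1\}+o(J(1+\bar v))+o(1)Y(u).$$

*Proof.* In true units, the algorithm minimizes (5) with $\varphi$ replaced by the $\mathcal N(\widehat\mu_0,\widehat\sigma_0^2)$ density and $n/b$ replaced by $n/(b\widehat\sigma_0)$. The density ratio is $1+O(\xi\ell^2)$ on $|\mu|\le\ell$. Each $\widehat g_j$ is a probability density, so the region $|\mu|>\ell$ contributes $o(1)$ to either objective. Both objectives are at least one. Thus $\widehat N$ minimizes $f(\cdot\,;u,\widehat g)$ over guarded rules up to a deterministic factor $1+o(1)$.

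Compare $\widehat N$ with the rule that Lemma 2(i) produces from an optimal rule. That rule does not depend on the pilot data, so unbiasedness gives

$$Ef(\widehat N;u,\widehat g)\le(1+o(1))\{F(u,H)+J-1\}+o(J(1+\bar v)).\tag{15}$$

Put $d_j=(g_j-(1+1/a)\widehat g_j)_+$. Simultaneously for all guarded rules,

$$f(N;u,H)\le\Big(1+\frac1a\Big)f(N;u,\widehat g)+\sum_{j<L}\|g_j-\widehat g_j\|_1+\frac nb\sum_{j<L}\int(\mu-u)_+\varphi(\mu)\int_{G_j}d_j(x-\mu\mathbf 1)\,dx\,d\mu.\tag{16}$$

Consider the first sum. On the region $|\log|z||\le\sqrt K$, (14) and the Cauchy–Schwarz inequality bound $\int E|g_j-\widehat g_j|$ by $(2j\sqrt K/m_j)^{1/2}$. Under $g_j$ we have $|z|^2=v\chi_j^2$, so (3) gives $E|\log|z||=O(K^{1/4})$. By Markov's inequality, the complementary region contributes $O(K^{-1/4})$. Hence the first sum has expectation $o(1)$.

For the second sum, write $d_j=((1+1/a)(g_j-\widehat g_j)-g_j/a)_+$. The inequality $(y-s)_+\le y^2/(4s)$ for $s>0$, together with (14), gives

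$$Ed_j\le ah_j/m_j\le a^2j^3h_j/K.$$

By Lemma 2(ii), the last term of (16) has expectation at most

$$\Lambda Y(u)a^2(C\sqrt a/b)^J\le Y(u)\big(Ca^{5/2}\Lambda^{1/J}/b\big)^J\le Y(u)(C/\sqrt a)^J=o(1)Y(u).$$

Combining these bounds with (15) proves the lemma. ∎

## APPENDIX B

We first reduce the bandit problem to the one-arm problem in both directions.

Give each arm an infinite sequence of rewards in advance. Let $W_k$ consist of the policy's seed and the parameters and reward sequences of all arms other than $k$. Given $W_k$, the total number $N_k$ of pulls of arm $k$ is a stopping time of that arm's rewards. Hence $\widetilde N_k=\min\{\max(N_k,1),L\}$ is a rule.

Put $M_k=\max_{i\ne k}\mu_i$. Let $\mathcal E_k$ be the event that the two largest means among the other arms lie in $[b-1,b+1]$. Its complement has small probability.

**Lemma 4.** *Every policy satisfies*

$$R_n(\pi,\theta)\ge(1-o(1))\,b\sum_kE\big[1_{\mathcal E_k}\{f(\widetilde N_k;M_k,H)+B(H)\}\big]\quad\text{and}\quad R_n(\pi,\theta)\ge cKb(1+\bar v).$$

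*Proof.* Let $\mu_{(2)}$ be the second largest mean. Then

$$\sum_t(\mu_*-\mu_{A_t})=\sum_k\big\{(\mu_{(2)}-\mu_k)_+N_k+(\mu_k-M_k)_+(n-N_k)\big\}.$$

Fix $W_k$ in $\mathcal E_k$, set $u=M_k$ and drop the index $k$. Define

$$p(v)=E[N1\{|\mu|\le w\}\mid v],\qquad q(v)=b^{-1}E[(\mu-u)_+(n-N)\mid v].$$

The conditional expectation of the $k$th summand is at least $(b-1-w)\int(p+q)\,dH$.

We claim that, uniformly for $1\le v\le V$,

$$p(v)+q(v)/\ell\ge(1-o(1))\tau(v).\tag{17}$$

The proof is a change of measure in the form used by Garivier et al. (2019). We may assume $p\le\tau(v)$ and $q\le\ell\tau(v)$. Let $P$ be the law of the stopped rewards when $\mu$ is standard normal conditioned on $|\mu|\le w$. Let $Q$ be their law when $\mu$ has density $(\mu-u)\varphi(\mu)/Z(u)$ on $[u,u+1]$. Markov's inequality and (11) give

$$P(N\le n/2)=1-o(1),\qquad Q(N\le n/2)\le\frac{2bq}{nZ(u)}\le\frac{Kv}ne^{Cb}.$$

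By convexity, the chain rule and data processing,

$$\frac{(b+2+w)^2}{2v}E_PN\ge\mathrm{KL}(P\Vert Q)\ge(1-o(1))\Big(\log\frac n{Kv}-Cb\Big)-\log2.$$

Since $\log(n/(Kv))\ge\varepsilon\ell\gg b$, this proves (17).

Let $f_v$ be the loss of $\widetilde N$ conditional on $v$. Its dropping term is at most $qn/(n-L)$. Its sampling term is at most

$$\min\{L,\ p+2L\bar\Phi(w)+1\{N=0\}\}.$$

The event $N=0$ is determined by $W_k$. If it occurs, then $q\ge nZ(u)/b\to\infty$, so the indicator is always $o(1)q$. We obtain

$$f_v+(\tau(v)-L)_+1\{v\le V\}\le(1+o(1))(p+q)+o(1).$$

This is immediate if $\tau(v)\le L$ or $v>V$. Otherwise $1\le v\le V$, the left side is at most $\tau(v)+(1+o(1))q$, and (17) applies.

Integrate over $v$. Condition (3) gives $E[\tau(v)1\{v>V\}]=o(1)$, and $f\ge1$ absorbs the additive errors. This proves the first inequality. It implies $R_n\ge(1-o(1))Kb$, while (17) and (3) imply $R_n\ge cKb(\bar v-2)$. The second inequality follows. ∎

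For an arm $k$ outside the calibration set, let $u_k$ be the level computed in Step 3 with arm $k$ omitted. If arm $k$ enters Step 4, then $u_k=\widehat u$.

**Lemma 5.** *Suppose $a\to\infty$.*

*(i) Given calibration data in $\mathcal C$ and $v_k$, Step 3 retains a regular arm $k$ with small probability. The expected number of its pulls after the first and before this decision is $o(1+v_k)$.*

*(ii) The probability of $\mathcal C\cap\{\widehat u<b-1/2\}$ is negligible.*

*(iii) $E[1_{\mathcal C}Y(u_k)]=O(1)$ and $E[1_{\mathcal C}F(u_k,H)]\le(1+o(1))EF(M,H)$.*

*Proof.* The first sample variance in Step 3 is below $v_k/2$ with probability at most $e^{-cb^{1/4}}$, which is small. Otherwise the subsequent mean has conditional variance at most $3b$, so it deviates by more than $b/5$ with small probability. Since $P(\mu_k>b/4)$ is small, retention has small probability.

The expected number of pulls in (i) is at most

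$$P(|X_1|>w/2\mid v_k)\,(b^{1/4}+3+2v_k/b).$$

The first factor is small if $v_k\le w$, and the second is $o(v_k)$ otherwise. This proves (i).

If a regular arm has mean at least $b-2$, then, whatever its variance,

$$P(|X_1|\le2w)\le4w\sup_{s>0}s^{-1}\varphi(b/(2s))=O(w/b).$$

Such an arm is therefore retained with probability $1-o(1)$. A refined mean has error above $\xi/2$ with negligible probability. There are at least $K/2$ regular arms other than $k$. Conditionally on calibration data in $\mathcal C$, it follows that

$$P(u_k<b_K-y/b-2\xi)\le\{1-\bar\Phi(b_K-y/b)/2\}^{K/2}\le\exp(-e^{y/2}/4)$$

for $y\ge0$ with $b_K-y/b\ge b-2$. For larger $y$ the event is empty. Taking $y=b/4$ and using $\widehat u\ge u_k$ proves (ii). The same bound gives

$$E[1_{\mathcal C}e^{Cb(b_K-u_k)_+}]=O(1)\quad\text{for every fixed }C.\tag{18}$$

With (10), this proves the first part of (iii).

With probability $1-o(1)$, $M_k\ge b-1$ is attained by a regular arm that is retained and accurately estimated. Then $u_k\ge M_k-2\xi$, and (12) gives $F(u_k,H)\le(1+o(1))F(M_k,H)$. On the rest of $\mathcal C$, use

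$$F(u_k,H)\le2e^{Cb(b_K-u_k)_+}F(b_K,H),\qquad F(b_K,H)\le e\,EF(M,H).$$

The last inequality holds because $P(M\le b_K)\ge1/e$. By (18) and the Cauchy–Schwarz inequality, this event contributes $o(EF(M,H))$. ∎

**Lemma 6.** *Suppose $a\to\infty$. Let Step 4 apply to arm $k$ any rule $\widehat N_k$ determined by the calibration data, $u_k$ and a pilot set not containing $k$. Then, with the sum over arms outside the calibration set,*

$$R_n\le(1+o(1))\,b\sum_k\big\{E[1_{\mathcal C}f(\widehat N_k;u_k,H)]+B(H)\big\}+o(Kb(1+\bar v)).$$

*Proof.* Call a pull *preliminary* if it precedes the first use of the index in Step 5. We bound the regret of completing all preliminary pulls and then making $n$ index pulls. This dominates the actual regret. Generate the samples for each step in advance, whether or not they are used.

Let $\mathcal G$ be the event that $\mathcal C$ and all of the following hold:

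- $\max_k|\mu_k|\le\ell$ and $\widehat u\ge b-1/2$.
- Every sample variance based on $L$ rewards is within a factor $1\pm\eta/8$ of $v_k$, and every shorter one in Step 3 is at most $\ell^2v_k$.
- Every refined mean has error at most $\xi/2$.
- In Step 5, $|\bar r_k-\mu_k|\le\ell s_k/\sqrt{t_k}$ for all $k$ and all $t_k\le n+1$.

By normal and chi-square tail bounds and Lemma 5(ii), $P(\mathcal G^c)$ is negligible. The actual regret is at most $2n\max_k|\mu_k|$, so $\mathcal G^c$ contributes $o(1)$.

On $\mathcal G$, an arm outside the calibration set receives at most $\ell^9(1+v_k)$ preliminary pulls. The largest retained mean $\mu^\circ$ satisfies $\mu^\circ\ge\widehat u\ge b-1/2$. We split the regret into the preliminary pulls, the term $n(\mu_*-\mu^\circ)$, and the regret of the index pulls relative to $\mu^\circ$.

*The longer test.* The function $\tau(s)/s$ is at least $\varepsilon$ and is $(1/\ell)$-Lipschitz in $\log s$. So, when the sample variance is accurate,

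$$T\ge(1+\eta/2)\tau(v),\qquad T-L\le(\tau(v)-L)_++o(1+v).\tag{19}$$

Given $\mu$, $v$ and the sample variance, the mean of the $T$ rewards is $\mathcal N(\mu,v/T)$. Here we do not condition on the arm reaching the test.

Since $v/T\le1/\varepsilon$, an arm with $|\mu|\le w$ passes with small probability. Also $P(|\mu|>w)$ is small. With Lemma 5(i), the probability that $\mathcal G$ holds and arm $k$ is ever retained is therefore small, uniformly given $v_k$.

For $\mu\ge b-2$, the probability of failing the test with an accurate sample variance is at most

$$\exp\Big\{-\frac{(1+\eta/2)\tau(v)(b-2-3w)^2}{2v}\Big\}\le\frac{K\max(v,1)}n\,e^{-\varepsilon\eta\ell/4},$$

because $w/b\ll\eta$. By (10) and $\eta\ell\gg b$,

$$nE[1_{\mathcal G}(\mu_k-u_k)_+1\{k\text{ fails the longer test}\}]=o(1+\bar v).\tag{20}$$

*Preliminary pulls.* Each pull costs at most $2\ell$ on $\mathcal G$. By Lemma 1, the calibration arms cost $o(K(1+\bar v))$ in total.

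For any other arm $k$, consider the part of $\mathcal G$ where it is retained, or $|\mu_k|>w$, or $\mu_*>b+1$. This has small probability given $v_k$. These cases therefore also cost $o(K(1+\bar v))$ in total.

Every remaining preliminary pull costs at most $b+1+w$. Step 2 uses $O(K/a+L^2)=o(K)$ pulls. Lemma 5(i) bounds the pulls of Step 3 after the first. The first pull and those of Step 4 number at most $\widehat N_k+T-L$. By (19), the preliminary regret is at most

$$(1+o(1))\,b\sum_k\{E[1_{\mathcal C}\widehat N_k]+B(H)\}+o(Kb(1+\bar v)).\tag{21}$$

*Dropped arms.* On $\mathcal G$,

$$n(\mu_*-\mu^\circ)\le n\sum_k(\mu_k-u_k)_+\big(1\{\widehat N_k<L\}+1\{k\text{ fails the longer test}\}\big).$$

Arm $k$ and its Step 4 reward sequence are independent of the calibration data, of $u_k$ and of the pilot set used for it. So the terms with the first indicator combine with (21) to give the losses $f$. The other terms are bounded by (20).

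*Index pulls.* Put $\Delta=\mu^\circ-\mu_k$. On $\mathcal G$, a retained arm $k$ is chosen only while $2\ell s_k/\sqrt{t_k}\ge\Delta$. It therefore contributes at most $\min(n\Delta,8\ell^2v_k/\Delta)$.

Arms with $\Delta\ge1$ contribute $o(K(1+\bar v))$ in total, because retention has small probability outside the calibration set. If $0<\Delta<1$, then both means exceed $b-2$. Summing over all ordered pairs of arms bounds the expected contribution by

$$K^2\bar\Phi(b-2)\varphi(b-2)\,E\int_0^1\min(nx,8\ell^2v/x)\,dx\le e^{Cb}(1+8\ell^2\bar v\log n)=o(K(1+\bar v)).$$

This proves the lemma. ∎

**Proof of Theorem 1.**

Since $f\ge F$, $F\le L$ and $P(\mathcal E_k^c)$ is small, Lemma 4 gives $R_n^*\ge(1-o(1))Kb\,\Gamma(H)$.

Conversely, the oracle can run Table 1 with $a=\log\ell$, using in Step 4 a rule that attains $F(\widehat u,H)$. Lemmas 5 and 6 give

$$R_n^*\le(1+o(1))Kb\,\Gamma(H)+o(Kb(1+\bar v)).$$

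The last term is $o(R_n^*)$ by Lemma 4. ∎

**Proof of Theorem 2.**

Given the calibration data, $u_k$ depends only on regular arms and is independent of the pilot sets. Apply Lemma 3 at $u=u_k$, average using Lemma 5(iii), and substitute into Lemma 6. This gives

$$R_n\le(1+o(1))Kb\{\Gamma(H)+J-1\}+o(JKb(1+\bar v)).$$

Both inequalities now follow from Theorem 1, $\Gamma\ge1$ and $R_n^*\ge cKb(1+\bar v)$. ∎

**Proof of Theorem 3.**

For fixed $\kappa$ and large $K$, we have $\theta_\kappa\in\Theta$ and $B(H_\kappa)=0$. Write $P_\kappa$ for probability under $\theta_\kappa$.

*Oracle regrets.* For $j<L$, consider the rule that stops at $j$ if $|X_i|\le w$ for all $i\le j$, and at $L$ otherwise. Its expected length is $j+o(1)$. Let $u\ge b-2$. Arms with variance $v_0$ contribute at most $n\exp\{-(b-2-w)^2/(2v_0)\}=o(1)$ to the dropping term. An arm with variance $b^2$ is dropped with probability at most $(w/b)^j$. Hence

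$$F(u,H_\kappa)\le j+o(1)+\kappa\Lambda Y(u)b^{-j/2}.\tag{22}$$

For $\kappa=0$, take $j=1$. Theorem 1 gives $R_n^*(\theta_0)\sim Kb$. For $\kappa>0$, take $j=j_1:=\lceil2\log\Lambda/\log b\rceil+1$. The last term of (22) is then at most $\kappa Y(u)b^{-1/2}$, so $R_n^*(\theta_\kappa)\le(1+o(1))j_1Kb$.

*Change of measure.* On $|x|\le b\sqrt j$, the density of $j$ rewards with mean in $[0,2b]$ and variance $b^2$ is at least $(2\pi b^2)^{-j/2}e^{-5j}$. Under $P_0$, the density of $X^j$ is at most $(2\pi v_0)^{-j/2}$, and $P_0(|X^j|>b\sqrt j)\le2/b^2$. Means above $2b$ contribute $o(1)$ to $Y(u)$. With $c_0=e^{-5}\sqrt{v_0}$, every rule therefore satisfies

$$f(N;u,H_\kappa)\ge\kappa\Lambda\,(Y(u)-o(1))_+\,(c_0/b)^j\,\{P_0(N\le j)-2/b^2\}\tag{23}$$

for $j<L$ and $|u-b|\le1$.

Now suppose $R_n(\pi,\theta_0)\le(1-\gamma)JR_n^*(\theta_0)$. Lemma 4 and Markov's inequality give

$$K^{-1}\sum_kP_0(\mathcal E_k,\ \widetilde N_k\ge J)\le1-\gamma+o(1).$$

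The exponential limit of $Y(M)$ gives $P(Y(M)<\gamma/2)\le\gamma/2+o(1)$. Thus

$$K^{-1}\sum_kP_0\big(\mathcal E_k,\ Y(M_k)\ge\gamma/2,\ \widetilde N_k\le J-1\big)\ge\gamma/2-o(1).$$

The law of $W_k$ under $P_\kappa$ dominates $(1-\kappa/K)^{K-1}$ times its law under $P_0$. For $\kappa=1$ this factor is at least $1/e$. Given $W_k$, the rule $\widetilde N_k$ is the same under both laws. Lemma 4 and (23) with $j=J-1$ now yield

$$R_n(\pi,\theta_1)\ge\Big(\frac{\gamma^2}{4e}-o(1)\Big)Kb\Lambda(c_0/b)^{J-1}.$$

Since $Kb\Lambda=n/(Kb)$ and $4e<12$, the theorem follows. ∎

**Proof of Theorem 4.**

Theorem 2 gives, for $1\le J\le\ell$,

$$\Lambda^{1/J}\ll b\quad\Longrightarrow\quad\rho_{K,n}\le(1+o(1))J.\tag{24}$$

We next show that, for $2\le J\le\ell$,

$$z:=\Lambda^{1/(J-1)}/b\to\infty\quad\Longrightarrow\quad\rho_{K,n}\ge(1-o(1))J.\tag{25}$$

Fix $\gamma\in(0,1)$. If a policy has ratio at most $(1-\gamma)J$ at $\theta_0$, Theorem 3 bounds its ratio at $\theta_1$ from below by

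$$\frac{c\gamma^2(c_0z)^{J-1}}{J(1+\log z)}.$$

For large $z$ this exceeds $J$, uniformly in $J\ge2$. This proves (25).

Part (ii) follows from (24) and (25), since its hypothesis is $b^{J-1}\ll\Lambda\ll b^J$.

For (iii), put $x=\log\Lambda/\log b$. Then $x\to\infty$, $x=o(\ell)$ and $x\sim2\log(n/K^2)/\log\ell$. Apply (24) with $J=\lceil(1+\gamma)x\rceil$ and (25) with $J=\lfloor(1-\gamma)x\rfloor$, and let $\gamma\downarrow0$.

Sufficiency in (i) is (24) with $J=1$, because $\rho_{K,n}\ge1$. For necessity, suppose that $\rho_{K,n}\to1$ while $\Lambda/b\to z_0\in(0,\infty]$ along a subsequence. If $z_0=\infty$, then (25) with $J=2$ gives a contradiction.

Otherwise fix $\kappa>10/(c_0z_0)$, and take policies whose ratios tend to one at both $\theta_0$ and $\theta_\kappa$. Here $j_1\le4$, so $\Gamma(H_0)$ and $\Gamma(H_\kappa)$ are bounded. For $i\in\{0,\kappa\}$, define the nonnegative function of $W_k$

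$$D_k^i=f(\widetilde N_k;M_k,H_i)-F(M_k,H_i).$$

Lemma 4 and Theorem 1 imply $K^{-1}\sum_kE_i[1_{\mathcal E_k}D_k^i]\to0$ for both values of $i$. By the domination of laws used above,

$$K^{-1}\sum_kE_0[1_{\mathcal E_k}(D_k^0+D_k^\kappa)]\to0.$$

The event $\mathcal E_k\cap\{1/2\le Y(M_k)\le2\}$ has probability bounded away from zero. Hence there are a level $u\in[b-1,b+1]$ with $1/2\le Y(u)\le2$ and a single rule $N$ that is within $o(1)$ of optimal for both $H_0$ and $H_\kappa$.

By (22), this rule has $P_0(N=1)\to1$ and $f(N;u,H_\kappa)\le4+o(1)$. But (23) with $j=1$ gives $f(N;u,H_\kappa)\ge\kappa c_0z_0/2-o(1)\ge5-o(1)$, a contradiction. ∎

**Proof of Corollary 1.**

Choose $\varepsilon$ with $1+\varepsilon<\alpha<1/\varepsilon$. The moment assumptions give (3) for large $K$, and $B(H)\to0$. By Theorem 1, it suffices to evaluate $F(u,H)$ uniformly for $|u-b|\le1$. In this range, both $(n/b)E(\mu-u)_+$ and $(n/b)Z(u)$ equal $K^{\alpha-1+o(1)}$.

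(i) Put $j=\lceil(\alpha-1)v_*\rceil$. Stop at $j$ if $\bar X_j\le w$, and at $L$ otherwise. The loss is at most $j+o(1)+K^{\alpha-1-j/v_*+o(1)}=j+o(1)$.

For the lower bound, we may assume $i=j-1\ge1$. Choose $v_1<v_*$ with $i<(\alpha-1)v_1$. For $\mu\in[u,u+1]$ and $v\in[v_1,v_*]$, the density of $X^i$ on $|x|\le w\sqrt i$ is at least $K^{-i/v_1-o(1)}$. An optimal rule has loss at most $L$. So the part of this ball on which $N\le i$ has Lebesgue measure tending to zero. The marginal law of $X^i$ is fixed and absolutely continuous. Hence $P(N\le i)\to0$ and $F\ge j-o(1)$.

(ii) Put $x=(\alpha-1)\ell/\log b$ and fix $\gamma\in(0,1)$. Apply Lemma 2 to the rule $N\equiv1$, with $J=\lceil(1+\gamma)x\rceil$ and $a=\log\ell$. The resulting guarded rule has expected length at most $(1+o(1))J$. Since $g_j\le h_j$, its dropping term is at most $K^{\alpha-1+o(1)}(C\sqrt a/b)^J=o(1)$.

For the lower bound, put $j=\lfloor(1-\gamma)x\rfloor$ and fix $v_1>0$. For $\mu\in[u,u+1]$ and $v\in[b^2,2b^2]$, the density of $X^j$ on the ball of radius $b\sqrt j$ is at least $(4\pi b^2)^{-j/2}e^{-5j}$. These variances have mass $K^{-o(1)}$. The part of the marginal law with $v\ge v_1$ has density at most $(2\pi v_1)^{-j/2}$. Since $j=o(\ell)$, an optimal rule satisfies

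$$L\ge K^{\gamma(\alpha-1)-o(1)}\big\{P(N\le j)-P(v<v_1)-(1+\bar v)/b^2\big\}.$$

Let $K\to\infty$ and then $v_1\downarrow0$. This gives $P(N\le j)\to0$, so $F\ge(1-\gamma-o(1))x$. Finally, let $\gamma\downarrow0$ and use $\log b\sim\tfrac12\log\ell$. ∎
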